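# Learning Oblique Tree Ensembles with Arbitrary Architectures via Frequency Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

An *oblique tree* is a decision tree whose internal nodes test arbitrary halfspaces. Such trees are usually trained with heuristics, and the known algorithms that provably learn them from noisy random examples take exponential time, even for Gaussian inputs. In this paper, we show that a small random perturbation of the leaf values and thresholds makes every oblique tree ensemble learnable under Gaussian inputs in *quasi-polynomial time*. The split directions, the architectures and the number of trees are arbitrary, and a label may be a single noisy bit. The running time is $(2d)^{O(\log Z)}$, where $d$ is the dimension and $Z$ bounds the model size, the inverse accuracy and the inverse perturbation size. For trees of logarithmic depth, it suffices to perturb the leaf values. In contrast, one unperturbed tree of logarithmic depth is known to be exponentially hard for statistical query algorithms.

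## 1 Introduction

*Oblique trees* split the input space along linear combinations of features, and they have long been used both alone and in ensembles [1, 2]. Their statistical accuracy has been analyzed under the assumption that good splits can be computed [3]. Much less is known about how to find the splits.

For axis-aligned trees on Boolean inputs, there is a quasi-polynomial learning algorithm [4]. Polynomial time is possible for random trees of logarithmic depth [5] and under randomly perturbed product distributions [6]. These algorithms enumerate the available splits, whereas an oblique node has exponentially many substantially different ones.

For halfspace splits and Gaussian inputs, polynomial regression learns an ensemble with $S$ leaves to error $\varepsilon$ in time $d^{\mathrm{poly}(S/\varepsilon)}$ [7, 8]. Methods that search the span of the normals are exponential in the dimension of that span [9]. The distribution-free algorithm of Alman et al. [10] takes time $2^{\sqrt d(\log d)^{O(k)}}$ for functions of $k$ halfspaces. Diakonikolas et al. [11] recently obtained the exponent $\Theta(\log(k/\varepsilon))$ of $d$ for one intersection of $k$ halfspaces, in a model with positive and unlabeled examples. However, an intersection describes only one leaf, and the contributions of different leaves can cancel. To our knowledge, learning in time quasi-polynomial in all parameters has remained open, even for one oblique tree of logarithmic depth with random leaf values and noisy labels.

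In this paper, we resolve this problem for Gaussian inputs in the framework of *smoothed analysis* [12]. An adversary chooses the ensemble, and some of its scalar parameters are then slightly perturbed. We make three contributions.

- **The splits of an ensemble can be found regardless of its architecture.**

  Every face of a leaf produces a large Fourier coefficient in each dyadic frequency band along its normal, up to the resolution at which the face matters (Lemma 1). Random leaf values prevent these coefficients from canceling. Following them outward from the origin gives a polynomial-size list of halfspaces from which every leaf can be approximated (Theorem 1).

- **Perturbing the leaf values is enough at logarithmic depth.**

  We learn ensembles of depth $D$ in time $(2d)^{O(\log Z)}Z^{O(D)}$ with no assumption on the splits (Theorem 2). They may be shared, parallel or linearly dependent.

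- **Depth has no further cost when the thresholds are also perturbed.**

  We learn any number of trees of any shape in time $(2d)^{O(\log Z)}$ (Theorem 3). This includes long decision lists with probabilistic labels (Corollary 1).

## 2 Preliminary

We first define the model and then collect the facts about the Gaussian measure that we need.

### 2.1 Oblique Trees

#### 2.1.1 Internal nodes

A *split* $v\in[K]=\{1,\dots,K\}$ consists of a unit vector $w_v\in\mathbb R^d$ and a threshold $b_v$. Its hyperplane is $h_v=\{x:w_v^\top x=b_v\}$, and the two halfspaces bounded by $h_v$ are its *sides*. A *rule* of depth $D$ is an intersection of sides of $D$ distinct splits. Each internal node of a tree carries a split. The *cell* $C_u$ of a node $u$ is the rule formed by the sides taken on the way from the root to $u$.

#### 2.1.2 Leaf nodes

A *rule set* [13] is a function

$$f=\sum_{\ell=1}^S\pi_\ell\,\mathbf 1_{P_\ell},\qquad |\pi_\ell|\le1,\tag{1}$$

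whose rules $P_\ell$ may overlap and share splits. A *tree ensemble* is a sum of trees. It is a rule set whose rules are the cells of all its leaves.

The architectures and the directions $w_v$ are always fixed and arbitrary. We consider two assumptions on the remaining parameters.

**(L)** Given the splits, the values $\pi_\ell$ are independent, with densities at most $\rho$.

**(T)** Every internal node has its own threshold. The thresholds are independent, with densities at most $\rho$.

For example, both hold after adding independent uniform noise of width $1/\rho$ to arbitrary values.

#### 2.1.3 Learning problem

The parameters are drawn once. The learner then receives independent examples $(x,y)$ with

$$x\sim\gamma=N(0,I_d),\qquad \mathbb E[y\mid x]=f(x),\qquad \mathbb E[y^2\mid x]\le V.$$

It *learns* $f$ if it returns $\hat f$ with $\mathbb E(\hat f(x)-f(x))^2\le\varepsilon$, with probability at least $1-\delta$ over the parameters, the examples and its own randomness. It is given a number $Z\ge\max\{S,K,\rho,V,1/\varepsilon,1/\delta\}$, which we take to exceed a large absolute constant.

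We count operations on real numbers and write

$$\mathsf T(d,Z)=\Bigl(dZ\tbinom{d+\lceil\log Z\rceil}{d}\Bigr)^{O(1)}\le\min\bigl\{(2d)^{O(\log Z)},\ 2^{O(d)}Z^{O(1)}\bigr\}.$$

Replacing $Z$ by a constant power of itself does not change this form. After dividing the labels by $Z$, we may therefore assume throughout the proofs that

$$\textstyle\sum_\ell|\pi_\ell|\le1,\qquad \mathbb E[y^2\mid x]\le1.$$

More generally, a *source* for a function $g$ produces examples with $x\sim\gamma$, $\mathbb E[y\mid x]=g(x)$ and $\mathbb E[y^2\mid x]\le1$.

### 2.2 Gaussian Analysis

Norms of functions are taken with respect to $\gamma$, and $|\cdot|$ is the Euclidean norm. Put $e_\omega(x)=e^{\mathrm i\omega^\top x}$ and $\mathcal Fg(\omega)=\mathbb E[g\,e_\omega]$. Let $\psi_\alpha$ be the orthonormal Hermite polynomials, and let $\Pi_m$ be the orthogonal projection onto polynomials of degree at most $m$.

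The expansion $e_\omega=e^{-|\omega|^2/2}\sum_\alpha(\mathrm i\omega)^\alpha\psi_\alpha/\sqrt{\alpha!}$ shows that $\|\Pi_me_\omega\|_2^2=\Pr(N\le m)$, where $N$ is Poisson with mean $|\omega|^2$. Markov's inequality for $2^{\pm N}$ gives

$$\|e_\omega-\Pi_me_\omega\|_2^2\le2^{-m}e^{|\omega|^2},\qquad\|\Pi_me_\omega\|_2^2\le2^me^{-|\omega|^2/2}.\tag{2}$$

We also use hypercontractivity: $\|q\|_4\le3^{m/2}\|q\|_2$ for every complex-valued polynomial $q$ of degree at most $m$ [14].

For a hyperplane $h=\{w^\top x=b\}$ with $|w|=1$, let $\gamma_h$ be $\gamma$ conditioned on $h$. The Gaussian surface measure $\sigma$ restricted to $h$ is $\sigma_h=\varphi(b)\gamma_h$, where $\varphi$ is the standard normal density. For $h=h_v$ we write $\gamma_v$ and $\sigma_v$. The Gaussian isoperimetric inequality remains valid after conditioning $\gamma$ on a convex set [15, 16]. In particular, for convex polyhedra $A\subseteq Q$,

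$$\min\{\gamma(A),\gamma(Q\setminus A)\}\le2\,\sigma(\partial A\cap\operatorname{int}Q).\tag{3}$$

## 3 Theoretical Results

Section 3.1 gives an algorithm for finding directions. Section 3.2 applies it to rule sets, and Section 3.3 removes the dependence on depth for trees. All proofs are in the Appendix.

### 3.1 Frequency Tracking

A large Fourier coefficient far from the origin can be found if a chain of large coefficients leads to it.

**Proposition 1.** *Let $0<\tau\le1/4$ and $\lambda=\log(1/\tau)$. Given a source for $g$, one can compute in time $\mathsf T(d,1/\tau)$ a nonempty set $W$ of $O(\lambda/\tau^2)$ unit vectors with the following property. Fix a unit vector $w$ and an integer $0\le j\le\log_2(1/\tau)$ such that*

$$\max_{2^k\le\xi\le2^{k+1}}|\mathcal Fg(\xi w)|\ge\tau\qquad\text{for }k=0,\dots,j.$$

*With probability at least $1-\tau$, some $\hat w\in W$ satisfies $|\hat w-w|\le50\sqrt\lambda\,2^{-j}$.*

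An estimate from one band predicts the next frequency to within $O(\sqrt\lambda)$. Multiplying the labels by the predicted wave moves that frequency close to the origin, where moments of degree $O(\lambda)$ can locate it. Thus the degree does not grow with the frequency.

### 3.2 Learning Rule Sets

For a rule $P$ and one of its defining halfspaces $H=\{w^\top x\le b\}$, with $|w|=1$, define

$$\Lambda_{P,H}(\Xi)=\mathbb E\bigl[\mathbf 1_P(x)\,e^{-\Xi(b-w^\top x)}\bigr].$$

This nonincreasing function measures the mass of $P$ within distance about $1/\Xi$ of the boundary of $H$.

**Lemma 1.** *For every $\Xi>0$, we have $\max_{\Xi\le\xi\le2\Xi}|\mathcal F\mathbf 1_P(\xi w)|\ge\Lambda_{P,H}(\Xi)^5$.*

The bound does not depend on the depth of $P$. To transfer it to an ensemble, we treat each root-to-leaf path as a separate rule and use the independence of the leaf values. Kanoh and Sugiyama [17] used this device to eliminate cross terms in the tangent kernel of trees with arbitrary architectures. We need its small-ball form. Under (L), for complex numbers $c_\ell$ that depend only on the splits and are not all zero,

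$$\Pr\Bigl(\Bigl|\sum_\ell c_\ell\pi_\ell\Bigr|\le a\Bigr)\le\frac{2\rho a}{\max_\ell|c_\ell|}.\tag{4}$$

Indeed, once the other values are fixed, the event confines $\pi_\ell$ to an interval of length at most $2a/|c_\ell|$.

**Proposition 2.** *Assume (L) and let $\theta\le Z^{-8}$. With probability at least $1-\sqrt\theta$ over the leaf values, the following holds for every source for a function $g$ with $\|g-f\|_1\le\theta^6$. Run Proposition 1 with $\tau=\theta^6$. With probability at least $1-\sqrt\theta$, for every rule $P$ of $f$, every defining halfspace $H=\{w^\top x\le b\}$ of $P$, and every $\Xi\in[1,1/\theta]$ with $\Lambda_{P,H}(\Xi)\ge\theta$, some $\hat w\in W$ satisfies*

$$|\hat w-w|\le250\sqrt{\log(1/\theta)}\,/\,\Xi.\tag{5}$$

The chain can end early only when $P$ has little mass near the boundary of $H$. In that case a coarse estimate of $H$ is already sufficient.

**Theorem 1.** *For every rule set satisfying (L), one can compute a list of $Z^{O(1)}$ halfspaces in time $\mathsf T(d,Z)$ such that, with probability at least $1-\delta$, every rule $P_\ell$ satisfies $\gamma(P_\ell\triangle P'_\ell)\le\varepsilon$ for an intersection $P_\ell'$ of listed halfspaces. The number of halfspaces in $P'_\ell$ is at most the depth of $P_\ell$.*

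Here $\emptyset$ and $\mathbb R^d$ count as halfspaces. Regression on intersections of listed halfspaces then gives a learner.

**Theorem 2.** *Rule sets of depth at most $D$ that satisfy (L) can be learned in time $\mathsf T(d,Z)\,Z^{O(D)}$.*

In particular, ensembles of perfect binary trees and of oblivious trees are learnable in time $(2d)^{O(\log Z)}$ for every choice of splits.

### 3.3 Learning Trees with Arbitrary Architectures

An unbalanced tree can have depth comparable to its size, and Theorem 2 is then exponential. Our main result removes this dependence.

**Theorem 3.** *Tree ensembles that satisfy (L) and (T) can be learned in time $\mathsf T(d,Z)$, for any number of trees, any architectures and any split directions. The learner is not told the architectures, and its hypothesis can be evaluated in time polynomial in $d$ and $Z$.*

Under (T), different nodes have separated hyperplanes. When a point crosses one of them, only one tree changes its output. The jump of $f$ across that hyperplane therefore involves just the two subtrees of one node, however large the ensemble is. We obtain noisy examples of this jump from inputs near the hyperplane and reconstruct the partition formed by the two subtrees. We then recover $f(x)$ by adding the jumps along random arcs that end at $x$.

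## 4 Case Study: Decision List

A *decision list* tests halfspaces in order and stops at the first one that contains the input. It is the deepest architecture with a given number of splits.

### 4.1 Probabilistic Labels

Suppose that $y\in\{0,1\}$ equals $1$ with probability $\pi_\ell\in[0,1]$ when $x$ reaches leaf $\ell$. Kearns and Schapire [18] learned such lists over a known set of Boolean tests when the probabilities are ordered along the list. Theorem 3 requires neither the tests to be known nor the probabilities to be ordered.

**Corollary 1.** *Under Gaussian inputs, probabilistic decision lists of unknown halfspaces that satisfy (L) and (T) can be learned in time $(2d)^{O(\log Z)}$.*

The leaf values here are almost surely distinct, but a one-bit label does not identify its leaf. The examples therefore cannot be grouped into leaves by their labels.

### 4.2 Cancellation

Diakonikolas et al. [19] constructed, for each $k$, a function $q:\mathbb R\to\{-1,1\}$ with at most $k+1$ constant pieces that is orthogonal to all polynomials of degree less than $k$. Statistical query algorithms need tolerance $d^{-\Omega(k)}$ or $2^{d^{\Omega(1)}}$ queries to learn $f(x)=q(w^\top x)$ with $w$ unknown. This function is a decision list with parallel splits, and also a tree of depth $\lceil\log_2(k+1)\rceil$. Hence no statistical query algorithm achieves the bounds of Theorems 2 and 3 for unperturbed trees.

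The example also shows what the perturbation does. By (2), $|\mathcal Ff(\xi w)|^2\le2^{1-k}e^{\xi^2}$, so the leaves cancel almost exactly in the first frequency bands. By (4), a perturbation of inverse-polynomial size destroys this cancellation.

## 5 Discussions

**Relation to earlier techniques.** Bounding a list of large coefficients by Parseval's identity is the principle of the Kushilevitz–Mansour algorithm [20], which uses queries. Reaching high-order coefficients from low-order ones with random examples appears in [6, 21]. Our local search uses the Bargmann transform [22] and Janson's holomorphic hypercontractivity [23], and is related to random reweighting in tensor decomposition [24]. Lemma 1 applies the classical two-constants argument, which is also used in trace reconstruction [25]. Theorem 3 uses the free cuts of Paterson and Yao [26] and the Gaussian arcs of Maurey and Pisier [27].

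**Polynomial time and limitations.** Theorem 3 gives polynomial time when $d=O(\log Z)$. We do not obtain polynomial time in general; for the corresponding question about one intersection of halfspaces, see [28]. We also do not know whether (T) can be removed at unbounded depth. The proofs rely on Gaussian inputs, and the constants in the exponents are too large for practical use.

## 6 Conclusions

We have shown that smoothed oblique tree ensembles can be learned from noisy Gaussian examples in quasi-polynomial time. Each leaf produces a chain of Fourier coefficients along its normals, and independent leaf values preserve these chains in any ensemble. This suffices at logarithmic depth. With perturbed thresholds, the same time bound holds for every architecture.

## A Proofs

Every estimation step uses fresh examples.

### A.1 Proof of Proposition 1

We need one lemma to generate candidates and another to prune them. Let $\mu_s$ be the complex Gaussian measure on $\mathbb C^d$ with density proportional to $e^{-|z|^2/s}$. Under $\mu_s$ the monomials are orthogonal, and $\mathbb E|z^\alpha|^2=s^{|\alpha|}\alpha!$. For a polynomial $p=\sum c_\alpha\psi_\alpha$, put $B(z)=\sum c_\alpha z^\alpha/\sqrt{\alpha!}$. Then

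$$\mathbb E_{\mu_1}|B|^2=\|p\|_2^2,\qquad\mathcal Fp(\omega)=e^{-|\omega|^2/2}B(\mathrm i\omega).$$

**Lemma 2.** *Suppose that $\|p\|_2\le1$ and $|\mathcal Fp(\omega)|\ge t$, where $0<t<1$. Draw $z\sim\mu_{1/2}$ and set $\hat\omega=\operatorname{Re}\bigl(\mathrm i\nabla B(z)/B(z)\bigr)$. Then $|\hat\omega-\omega|^2\le12\log(1/t)$ with probability at least $t^8e^{-4|\omega|^2}/16$.*

*Proof.* Put $a=\mathrm i\omega$ and

$$G(z)=e^{-|a|^2/2-\bar a^\top z}B(z+a)=\sum_\alpha G_\alpha z^\alpha/\sqrt{\alpha!}.$$

Since $|G(z)|^2e^{-|z|^2}=|B(z+a)|^2e^{-|z+a|^2}$, we have $\sum|G_\alpha|^2\le1$. Moreover, $|G(0)|\ge t$ and

$$\mathrm i\,\frac{\nabla B(z+a)}{B(z+a)}=\omega+\mathrm i\,\frac{\nabla G(z)}{G(z)}.\tag{6}$$

Let $N=\mathbb E_{\mu_{1/2}}|G|^2=\sum2^{-|\alpha|}|G_\alpha|^2\ge t^2$. Let $\bar k$ be the mean of $|\alpha|$ under the probability weights $2^{-|\alpha|}|G_\alpha|^2/N$. Jensen's inequality gives $2^{\bar k}\le1/N\le t^{-2}$. Therefore

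$$\mathbb E_{\mu_{1/2}}|\nabla G|^2=2\bar kN\le6\log(1/t)\,N.$$

For $A=\{|\nabla G|^2<12\log(1/t)|G|^2\}$, it follows that $\mathbb E_{\mu_{1/2}}[|G|^2\mathbf 1_A]\ge N/2\ge t^2/2$.

Next, the Cauchy–Schwarz inequality and $\sum_{\alpha\le\beta}\binom\beta\alpha=2^{|\beta|}$ give

$$\mathbb E_{\mu_{1/2}}|G|^4=\sum_\beta2^{-|\beta|}\Bigl|\sum_{\alpha\le\beta}\tbinom\beta\alpha^{1/2}G_\alpha G_{\beta-\alpha}\Bigr|^2\le\Bigl(\sum_\alpha|G_\alpha|^2\Bigr)^2\le1.$$

Hence $\mu_{1/2}(A)\ge t^4/4$. The density of $\mu_{1/2}$ with respect to the law of $z-a$ has second moment $e^{4|a|^2}$. Another use of Cauchy–Schwarz gives $\Pr(z-a\in A)\ge\mu_{1/2}(A)^2e^{-4|a|^2}$. On this event, (6) proves the claim. ∎

Set $m_0=\lceil50\lambda\rceil$ and $\mathcal E(\omega)=\|\Pi_{m_0}(ge_\omega)\|_2$. Note that $\lambda\ge1$ and $|g|\le1$.

**Lemma 3.** *(a) If $|\mathcal Fg(\omega^*)|\ge\tau$ and $|\omega-\omega^*|\le5\sqrt\lambda$, then $\mathcal E(\omega)\ge3\tau/4$.*

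*(b) A $20\sqrt\lambda$-separated set on which $\mathcal E\ge\tau/4$ has at most $32/\tau^2$ points.*

*Proof.* (a) Write $\mathcal Fg(\omega^*)=\mathbb E[(ge_\omega)e_{\omega^*-\omega}]$ and split at degree $m_0$. By (2),

$$\tau\le\mathcal E(\omega)+(2^{-m_0}e^{25\lambda})^{1/2}\le\mathcal E(\omega)+\tau/4.$$

(b) Let the points be $\omega_1,\dots,\omega_n$. Choose unit-norm polynomials $q_k$ of degree at most $m_0$ with $\mathbb E[g\,q_ke_{\omega_k}]\ge\tau/4$. For $k\ne l$, hypercontractivity and (2) give

$$|\mathbb E[q_k\bar q_le_{\omega_k-\omega_l}]|\le\|q_k\bar q_l\|_2\,\|\Pi_{2m_0}e_{\omega_k-\omega_l}\|_2\le6^{m_0}e^{-100\lambda}\le\tau^8.$$

Thus $(n\tau/4)^2\le\|\sum_kq_ke_{\omega_k}\|_2^2\le n+n^2\tau^8$. Since $\tau^8\le\tau^2/32$, we get $n\le32/\tau^2$. ∎

*Proof of Proposition 1.* Choose $m=O(\lambda)$ with $2^{-m}e^{101^2\lambda}\le(\tau/4)^2$. For $k=0,\dots,\lfloor\log_2(1/\tau)\rfloor$, construct a set $\Omega_k$ as follows.

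1. If $k=0$, use the single seed $0$. Otherwise use the seeds $c\omega$ with $\omega\in\Omega_{k-1}$ and $c\in[1,4]\cap2^{-k}\mathbb Z$.
2. For each seed $\omega_0$, compute a polynomial $p$ of degree at most $m$ within $\tau/4$ of $\Pi_m(ge_{\omega_0})$ in $L^2$. Repeat the experiment of Lemma 2 a sufficiently large number $\tau^{-O(1)}$ of times, and record the candidates $\omega_0+\hat\omega$.
3. Estimate $\mathcal E$ at each candidate to within $\tau/4$, and retain those with estimate at least $\tau/2$. Let $\Omega_k$ be a maximal $20\sqrt\lambda$-separated subset of them.

Each Hermite coefficient is the mean of $y\,e_\omega(x)\psi_\alpha(x)$, which has second moment at most $1$. With $n$ examples, the expected squared $L^2$ error of an estimated projection is at most $\binom{d+m}m/n$. When the estimates are accurate, Lemma 3(b) gives $|\Omega_k|\le32/\tau^2$, and we stop if this bound is violated. There are thus $\tau^{-O(1)}$ estimates. By Markov's inequality, all are accurate with probability $1-\tau/2$ within the stated time.

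For $k\le j$, fix $\xi_k\in[2^k,2^{k+1}]$ with $|\mathcal Fg(\xi_kw)|\ge\tau$. We show by induction that $\Omega_k$ has a point within $25\sqrt\lambda$ of $\xi_kw$.

Some seed $\omega_0$ is within $101\sqrt\lambda$ of $\xi_kw$. This is clear for $k=0$. For $k>0$, choose $c$ within $2^{-k}$ of $\xi_k/\xi_{k-1}\in[1,4]$, which gives distance at most $100\sqrt\lambda+1$.

By (2) and the choice of $m$, the polynomial of this seed satisfies $|\mathcal Fp(\xi_kw-\omega_0)|\ge\tau/2$ and $\|p\|_2\le2$. Apply Lemma 2 to $p/2$ with $t=\tau^2$. Each repetition gives a candidate within $5\sqrt\lambda$ of $\xi_kw$ with probability $\tau^{O(1)}$. With enough repetitions, the total probability of missing such a candidate at some level is at most $\tau/2$. The candidate is retained by Lemma 3(a), and so it lies within $20\sqrt\lambda$ of $\Omega_k$. This completes the induction.

Let $W$ contain one arbitrary unit vector and the normalizations of the nonzero points of all the $\Omega_k$. For $\omega\neq0$ we have $\bigl|\omega/|\omega|-w\bigr|\le2|\omega-\xi_jw|/\xi_j$, which gives the bound. If the nearby point is $0$, the claimed bound is at least $2$ and holds for every unit vector. ∎

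### A.2 Proofs of Lemma 1 and Proposition 2

*Proof of Lemma 1.* Let $\Psi(z)=\mathbb E[\mathbf 1_Pe^{\mathrm iz(b-w^\top x)}]$. Since $b-w^\top x\ge0$ on $P$, this entire function is bounded by $1$ on the closed upper half-plane. We have $\Psi(\mathrm i\Xi)=\Lambda_{P,H}(\Xi)$, which we may assume is positive. For real $\xi$, we have $|\Psi(\pm\xi)|=|\mathcal F\mathbf 1_P(\xi w)|$.

The logarithm of the modulus of a bounded analytic function is at most the Poisson integral of its boundary values [29, Chapter II]. Thus

$$\log\Psi(\mathrm i\Xi)\le\int_{\mathbb R}\log|\Psi(\xi)|\,\frac{\Xi\,d\xi}{\pi(\xi^2+\Xi^2)}.$$

The integrand is nonpositive, and the set $\{\Xi\le|\xi|\le2\Xi\}$ has Poisson measure $\frac2\pi\arctan\frac13>\frac15$. If $M\le1$ is the maximum in the lemma, the right-hand side is at most $\frac15\log M$. ∎

*Proof of Proposition 2.* There are at most $Z^2$ pairs $(P,H)$. Consider a pair and an integer $0\le k\le\log_2(1/\theta)$ with $\Lambda_{P,H}(2^k)\ge\theta$. Lemma 1 gives $\xi\in[2^k,2^{k+1}]$ with $|\mathcal F\mathbf 1_P(\xi w)|\ge\theta^5$. Take the smallest such $\xi$, which depends only on the splits.

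By (4), $|\mathcal Ff(\xi w)|\ge2\theta^6$ except with probability $4\rho\theta$. The total failure probability is at most $4Z^3\theta(1+\log_2(1/\theta))\le\sqrt\theta$. Outside this event, $|\mathcal Fg|\ge\theta^6$ at all these frequencies, for every admissible $g$.

For each pair, apply Proposition 1 with the largest such $k$, if there is one. This is allowed because $\Lambda_{P,H}$ is nonincreasing. The total failure probability is at most $Z^2\theta^6\le\sqrt\theta$. Every $\Xi$ in the statement is less than $2^{k+1}$, and $100\sqrt6<250$. This gives (5). ∎

### A.3 Proof of Theorem 1

Let $\theta=Z^{-c}$ for a large constant $c$, and now put $\lambda=\log(1/\theta)$. Compute $W$ as in Proposition 2. The list consists of $\emptyset$, $\mathbb R^d$ and all halfspaces $\{\hat w^\top x\le t\}$ with $\hat w\in W$ and $t\in\theta\mathbb Z\cap[-\lambda,\lambda]$.

Fix a pair $(P,H)$ and write $\Lambda=\Lambda_{P,H}$. The density of $w^\top x$ is less than $1$, so $\Lambda(1/\theta)<\theta$. If $\Lambda(1)\ge\theta$, choose $\Xi\in[1,1/\theta]$ with $\Lambda(\Xi)=\theta$ by continuity. Otherwise put $\Xi=1$. In both cases $\Lambda(\Xi)\le\theta$, and some $\hat w\in W$ satisfies (5), which is trivial for $\Xi=1$.

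Put $a=\lambda/(2\Xi)$. Then

$$\gamma(P\cap\{w^\top x>b-a\})\le e^{a\Xi}\Lambda(\Xi)\le\sqrt\theta.$$

Since $a/4\ge\theta$, there is $t\in\theta\mathbb Z$ within $a/4$ of $b-a/2$. Let $H'=\{\hat w^\top x\le t\}$.

A point of $H'\setminus H$ satisfies $(w-\hat w)^\top x>a/4$. A point of $P\setminus H'$ with $w^\top x\le b-a$ satisfies $(\hat w-w)^\top x>a/4$. By (5), each of these events has probability at most

$$\exp\bigl(-\tfrac12(\sqrt\lambda/2000)^2\bigr)=\theta^{c_0},\qquad c_0=1/(8\cdot10^6).$$

If $|t|>\lambda$, replace $H'$ by $\emptyset$ or $\mathbb R^d$, which changes it on a set of measure at most $\theta$. The list therefore contains $H'$ with

$$\gamma(H'\setminus H)\le3\theta^{c_0},\qquad\gamma(P\setminus H')\le3\theta^{c_0}.$$

Let $P'$ be the intersection of these $H'$ over the defining halfspaces of $P$. Then $\gamma(P\triangle P')\le6K\theta^{c_0}$. For large $c$, this is at most $\varepsilon$, and the failure probability $2\sqrt\theta$ is at most $\delta$. ∎

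### A.4 Proof of Theorem 2

Apply Theorem 1 with $\varepsilon/2$ and $\delta/2$. Let $\phi(x)$ be the vector of indicators of all $Z^{O(D)}$ intersections of at most $D$ listed halfspaces. The function $\sum_\ell\pi_\ell\mathbf 1_{P'_\ell}$ has the form $a^\top\phi$ with $\|a\|_1\le1$. By the triangle inequality, its squared $L^2$ distance from $f$ is at most $\varepsilon/2$.

By Chebyshev's inequality, $Z^{O(D)}$ examples estimate every entry of $\mathbb E[\phi\phi^\top]$ and $\mathbb E[y\phi]$ to within $\varepsilon/16$, with probability $1-\delta/2$. The empirical version of

$$a^\top\mathbb E[\phi\phi^\top]a-2a^\top\mathbb E[y\phi]=\|a^\top\phi-f\|_2^2-\|f\|_2^2$$

is then accurate to within $3\varepsilon/16$ on the unit $\ell_1$ ball. Minimize this convex function over the ball to within $\varepsilon/8$. The resulting squared error is at most $\varepsilon/2+3\varepsilon/8+\varepsilon/8=\varepsilon$. ∎

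### A.5 Proof of Theorem 3

All accuracy parameters in this section are inverse polynomials in $Z$. We write $a\lesssim b$ if $a\le Z^cb$ for an absolute constant $c$ that does not depend on these parameters. It suffices to achieve error $1/Z$ with failure probability $O(1/Z)$, since we may first replace $Z$ by $Z^2$.

We will run procedures on approximate data produced by earlier steps. Call a procedure *robust* if there are a constant $c$ and an event for the thresholds and leaf values with the following properties.

- The event has probability $1-O(1/Z)$. It is unaffected by an orthogonal change of coordinates or by negating $f$.
- On the event, the procedure succeeds with probability $1-O(1/Z)$ in time $\mathsf T(d,Z)$, for every source for a function $g$ with $\|g-f\|_1\le Z^{-c}$.

#### A.5.1 Observing jumps

In this subsection and the next, $f$ is any rule set that satisfies (L) and whose $K$ thresholds are independent with densities at most $\rho$. Define the distance between hyperplanes $(w,b)$ and $(w',b')$ as

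$$\min_{s=\pm1}\bigl(|w-sw'|+|b-sb'|\bigr).$$

Except with probability $O(1/Z)$, we have $\bigl||b_u|-|b_v|\bigr|\ge Z^{-4}$ for all $u\ne v$. We work on this event, so distinct splits have distance at least $Z^{-4}$.

If $h=(w,b)$ and $(w',b')$ have distance at least $\Delta$, then

$$\gamma_h\bigl(|w'^\top x-b'|\le a\bigr)\le2(3+|b|)\,a/\Delta.\tag{7}$$

To see this, orient them so that $r=w^\top w'\ge0$. Under $\gamma_h$, the variable $w'^\top x-b'$ is normal with mean $\mu=rb-b'$ and variance $s^2=1-r^2$. We have $|w-w'|\le2s$ and $|b-b'|\le|\mu|+|b|s$, so $\Delta\le(3+|b|)\max\{|\mu|,s\}$. Such a normal variable lies in $[-a,a]$ with probability at most $2a/\max\{|\mu|,s\}$, which proves (7).

If a rule $P$ uses the split $v$, its *facet* $P^v$ is the subset of $h_v$ that satisfies its other conditions. Half the jump of $f$ across $h_v$, in the direction $w_v$, is

$$J_v=\sum_{\ell:\ P_\ell\text{ uses }v}\pm\tfrac12\pi_\ell\,\mathbf 1_{P_\ell^v},\tag{8}$$

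where the sign records the side on which $P_\ell$ lies.

A *probe* of width $s$ at a hyperplane $\hat h=(\hat w,\hat b)$ works as follows. Use rejection sampling to make $a=\hat w^\top x-\hat b$ uniform on $[-2s,-s]\cup[s,2s]$. Return the projection of $x$ onto $\hat h$, with label $y\operatorname{sign}(a)$. This is a source on $\hat h\cong\mathbb R^{d-1}$ for the function

$$z\mapsto\mathbb E_a[\operatorname{sign}(a)\,g(z+a\hat w)].$$

The acceptance probability can be taken to be $2s\varphi(|\hat b|+2s)$. We only probe hyperplanes with $|\hat b|=O(\sqrt{\log Z})$, so this probability is inverse polynomial. Replacing $g$ by $f$ changes the displayed function, in $L^1(\gamma_{\hat h})$, by at most $\|g-f\|_1$ divided by the acceptance probability. A large constant in the definition of robustness makes this smaller than all our accuracy parameters. We include it in the estimation errors below.

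**Lemma 4.** *For each split $u$, let $\hat h_u$ be within distance $\zeta\le Z^{-5}$ of $h_u$, with matching orientation. For each $v$, there is an isometry $\iota:h_v\to\hat h_v$ that carries $\gamma_v$ to $\gamma_{\hat h_v}$, such that the following hold outside a set of $x$ with $\gamma_v$-measure $\lesssim(1+|b_v|)\sqrt\zeta$.*

*(a) For $u\ne v$ and $|a|\le2\sqrt\zeta$, the point $\iota x+a\hat w_v$ lies on the same side of $h_u$ as $x$, and on the corresponding side of $\hat h_u$.*

*(b) For $\sqrt\zeta\le|a|\le2\sqrt\zeta$, it lies on the side $\operatorname{sign}(a)$ of $h_v$.*

*Proof.* Let $R$ be the rotation in the plane of $w_v$ and $\hat w_v$ that carries $w_v$ to $\hat w_v$. For $z\perp w_v$, set $\iota(z+b_vw_v)=Rz+\hat b_v\hat w_v$. The matrix $R-I$ has rank at most two and norm at most $\zeta$. Hence both

$$|\iota x-x|\qquad\text{and}\qquad|(\hat w_u^\top\iota x-\hat b_u)-(w_u^\top x-b_u)|$$

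have expectation $O((1+|b_v|)\zeta)$ under $\gamma_v$. By Markov's inequality, all these quantities are less than $\sqrt\zeta/2$ outside a set of the stated measure. By (7), we can also exclude the points within $3\sqrt\zeta$ of some $h_u$ with $u\ne v$. Both claims follow, using $w_v^\top\hat w_v\ge1/2$ for (b). ∎

Thus a probe of width $\sqrt\zeta$ at $\hat h_v$ is a source for a function whose $L^1$ distance from $J_v\circ\iota^{-1}$ is $\lesssim\sqrt\zeta$. The same use of Markov's inequality shows that corresponding sides of $h_u$ and $\hat h_u$ differ on a set of $\gamma$-measure $O(\sqrt\zeta)$.

#### A.5.2 Recovering hyperplanes

**Lemma 5.** *Given $\theta$ and $\zeta\le Z^{-5}$, a robust procedure returns one hyperplane $\hat h_v$ for each $v$ in some set $U\subseteq[K]$. Each $\hat h_v$ is within distance $\zeta$ of $h_v$ and has $|\hat b_v|\le\sqrt{2\log(1/\theta)}$. The set $U$ contains every $v$ for which some rule has a facet with $\sigma_v(P^v_\ell)\ge\theta$.*

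*Proof.* Call such a split *prominent*, and let $P$ be the corresponding rule and $H$ its side. We have $\varphi(b_v)\ge\theta$ and $\gamma_v(P^v)\ge\theta$. In particular, $|b_v|\le b_{\max}:=\sqrt{2\log(1/\theta)}$. Let $s$ be an accuracy parameter, to be chosen below.

Move a point of $P^v$ perpendicularly into $H$ by at most $1/\Xi$. It stays in $P$ unless it was within $1/\Xi$ of another hyperplane. By (7), this exception has $\gamma_v$-measure at most $\theta/2$ when $\Xi$ is a large power of $Z$. The normal density is at least $\theta/2$ throughout this layer. Hence

$$\Lambda_{P,H}(\Xi)\ge e^{-1}\cdot\frac1\Xi\cdot\frac\theta2\cdot\frac\theta2\ge\theta':=\frac{\theta^2}{12\,\Xi}.$$

Apply Proposition 2 with $\theta'$, taking $\Xi$ so large that the bound (5) is at most $s^2/2$. Combine the resulting directions with a grid of spacing $s^2/2$ in $[-b_{\max},b_{\max}]$. This gives polynomially many candidates, including one within distance $s^2$ of each prominent split.

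Put $\alpha=\theta Z^{-3}$. By (4) and (8), every prominent split has $|\int J_v\,d\gamma_v|\ge\alpha$, except with total probability $4/Z$. Probe each candidate at width $s$ and estimate the mean label to within $\alpha/4$. Retain the candidate if the estimate has absolute value at least $\alpha/2$.

By Lemma 4, a candidate within $s^2$ of a prominent split is retained when $s$ is small enough. Now consider a candidate at distance at least $\zeta$ from every split. The probed function for $f$ vanishes at points farther than $2s$ from all the $h_u$. By (7), its mean has absolute value $\lesssim s/\zeta$. Choose $s$ so that this is at most $\alpha/8$. Such a candidate is then discarded.

Every retained candidate is therefore within $\zeta$ of a split. By separation, two of them belong to the same split exactly when their distance is at most $2\zeta$. Keep one from each group. ∎

#### A.5.3 Learning two trees

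By (8), a jump of a tree ensemble consists of two trees restricted to a common cell. We now learn functions of this form.

**Lemma 6.** *Let $C$ be a rule, and let $f$ be $\mathbf 1_C$ times a sum of two trees. Assume (L) for the leaves. Assume that the thresholds of $C$ and of all internal nodes are independent, with densities at most $\rho$. A robust procedure returns $\hat f$ with $\|\hat f-f\|_1\le1/Z$, and $\hat f$ can be evaluated in polynomial time.*

*Proof.* Include the conditions of $C$ in every cell $C_u$, so that both roots have cell $C$. Choose accuracy parameters $\eta$, $\kappa$ and $\zeta$ in this order, each sufficiently small in terms of the previous ones. Put $\theta=\kappa Z^{-6}$ and obtain $U$ from Lemma 5. We first describe the construction using the exact hyperplanes $h_u$, $u\in U$. Step 5 replaces them by their estimates.

**Step 1: properties of the model.** For a node $u$, let $C_u^*$ be the intersection of those defining halfspaces of $C_u$ whose facet on $C_u$ has surface measure at least $Z\theta$. Such a facet is covered by the facets of at most $Z$ leaves, so its split belongs to $U$.

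Call $u$ *heavy* if $\gamma(C_u)>2Z^2\theta$, and *light* otherwise. The boundary of $C_u$ in the interior of $C_u^*$ has surface measure at most $Z^2\theta$. By (3),

$$\gamma(C_u^*\setminus C_u)\le2Z^2\theta\qquad\text{for heavy }u.\tag{9}$$

If $u$ is internal, then $C_u$ and $C^*_u$ do not depend on $b_u$. For a fixed set $A$, the integral of $\sigma_u(A)$ over $b_u\in\mathbb R$ equals $\gamma(A)$, so $\mathbb E_{b_u}\sigma_u(A)\le\rho\gamma(A)$. By Markov's inequality, except with probability $O(1/Z)$, we have $\sigma_u(A)\le Z^3\gamma(A)$ for all internal $u$ and both $A=C_u$ and $A=C_u^*\setminus C_u$. Consequently, for internal nodes,

$$\sigma_u(C_u)\le\kappa\ \text{ if }u\text{ is light},\qquad\sigma_u(C_u^*\setminus C_u)\le\kappa\ \text{ if }u\text{ is heavy}.\tag{10}$$

Now let $A$ be $\mathbb R^d$ or a side of a split. The leaves cover $C$, and the facets of the leaves below an internal node $u$ cover $h_u\cap C_u$. In each cover, some member carries at least a $1/Z$ fraction of the mass in $A$. By (4) and a union bound over $O(Z^2)$ choices, except with probability $O(1/Z)$,

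$$Z^{-5}\gamma(C\cap A)\le\Bigl|\int_Af\,d\gamma\Bigr|\le\gamma(C\cap A),\tag{11}$$

$$Z^{-5}\sigma_u(C_u\cap A)\le\Bigl|\int_AJ_u\,d\sigma_u\Bigr|\le\sigma_u(C_u\cap A).\tag{12}$$

In (12), $u$ is internal and $A$ is not a side of $u$. These events and that of Lemma 5 form the event required for robustness.

**Step 2: estimating supports.** Let $A$ range over $\mathbb R^d$ and the sides of splits in $U$. Estimate $|\int_Af\,d\gamma|$ to within $\kappa$. Define $Q_0$ by removing from $\mathbb R^d$ every $A$ whose estimate is at most $2\kappa$. For each $u\in U$, define $F_u\subseteq h_u$ in the same way from $|\int_AJ_u\,d\sigma_u|$, omitting the two sides of $u$.

Every $A$ whose integral has absolute value at most $\kappa$ is removed. Thus $Q_0$ lies in every defining halfspace of $C$ whose split is in $U$, and $Q_0$ is empty if the roots are light. Likewise, for internal $u\in U$ we have $F_u\subseteq C_u^*$, and (10) shows that $F_u$ is empty if $u$ is light.

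Conversely, every removed $A$ has an integral of absolute value at most $3\kappa$. Together with (9)–(12), this gives

$$\gamma(Q_0\triangle C)\lesssim\kappa,\qquad\sigma_u(C_u\setminus F_u)\lesssim\kappa,\qquad\sigma_u(F_u\setminus C_u)\le\kappa\tag{13}$$

for all internal $u\in U$.

**Step 3: constructing a partition.** We cut $Q_0$ recursively. At a region $Q$, call a split *used* if one of its sides was removed in defining $Q_0$, or if it was cut on the way to $Q$. For each unused $u\in U$, estimate $\sigma_u(Q\setminus F_u)$ to within $\eta$. Cut $Q$ along the first $u$ whose estimate is at most $2\eta$. If there is none, $Q$ is *terminal*. Each branch has at most $Z$ cuts.

We claim that $Z^2$ terminal regions cover almost all of $Q_0$. Let $X$ be the intersection of a leaf of the first tree with a leaf of the second. Follow $X\cap Q_0$ through the cuts, always taking the side that holds more of its remaining mass.

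A cut along a split of $C$ loses nothing. Suppose that $Q$ is cut along an internal node $u$. The interior of $X$ does not meet $h_u\cap C_u$, because $X$ lies in one leaf of the tree containing $u$. Hence

$$\sigma_u(Q\cap\operatorname{int}X)\le\sigma_u(Q\setminus F_u)+\sigma_u(F_u\setminus C_u)\le3\eta+\kappa\le4\eta.$$

By (3), applied inside the convex set $Q\cap X$, the cut loses mass at most $8\eta$. There are at most $Z^2$ sets $X$, and they cover $C$. So at most $Z^2$ terminal regions cover $Q_0$ up to mass $8Z^3\eta+\gamma(Q_0\setminus C)\lesssim\eta$.

**Step 4: the function is nearly constant on terminal regions.** Suppose that a terminal region $Q$ meets the interior of a heavy leaf $C_\ell$. We show, from the root down, that $Q$ lies in every defining halfspace of $C_\ell$ whose split belongs to $U$.

For the splits of $C$, this follows from Step 2. Let $u\in U$ be an ancestor of $\ell$. It is heavy, and $Q\subseteq C_u^*$ by induction. If $u$ were unused, then (10) and (13) would give

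$$\sigma_u(Q\setminus F_u)\le\sigma_u(C_u^*\setminus C_u)+\sigma_u(C_u\setminus F_u)\le\eta,$$

since $\kappa$ is small enough. Then $Q$ would not be terminal. So $u$ is used and $Q$ lies on one of its sides, which must be the side of $C_\ell$. In particular, $Q\subseteq C_\ell^*$.

Let $E$ be the union of the light leaves, the sets $C_\ell^*\setminus C_\ell$ for heavy leaves, the set $Q_0\triangle C$, and all the hyperplanes. Then $\gamma(E)\lesssim\kappa$. Two points outside $E$ in the same terminal region belong to the same leaf of each tree. Outside $E$, the function $f$ is therefore constant on each terminal region and zero off $Q_0$.

**Step 5: implementation.** Use $\hat h_u$ in place of $h_u$ throughout. By Lemma 4 and the remarks after it, every quantity estimated above changes by $\lesssim\sqrt\zeta$. The final partition changes on a set of mass $\lesssim\sqrt\zeta$. Choose $\zeta$ so that these changes are at most $\kappa/2$.

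The integrals in Step 2 are estimated from the source and from probes. The quantities in Step 3 need no labels, and we estimate them by simulating Gaussian points on each $\hat h_u$. There are at most $4^K$ possible regions $Q$. By Hoeffding's inequality, one polynomial-size sample per hyperplane is accurate for all of them. A point can thus be routed to its region in polynomial time, without building the whole partition.

Finally, treat the complement of $Q_0$ as one more region and draw $n$ examples. On each region, let $\hat f$ be the average label clipped to $[-1,1]$, or $0$ if the region has no example.

On a region of mass $p$, the expected absolute error in estimating the mean is at most $\sqrt{2/(np)}$. The complement of $Q_0$ and the $Z^2$ regions from Step 3 therefore contribute at most $\sqrt{2(Z^2+1)/n}$ to the expected $L^1$ estimation error. The other regions have total mass $\lesssim\eta$. By Step 4, the function formed by the exact regional means is at $L^1$ distance $\lesssim\kappa$ from $f$. For small $\eta$ and polynomial $n$, we obtain $\mathbb E\|\hat f-f\|_1\le Z^{-2}$. Markov's inequality completes the proof. ∎

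#### A.5.4 Aggregating the jumps

*Proof of Theorem 3.* Fix an internal node $v$ and condition on $b_v$. By (8), the function $J_v$ on $h_v\cong\mathbb R^{d-1}$ has the form in Lemma 6. The common cell is $C_v\cap h_v$, and the trees are the two subtrees of $v$. The leaf values $\pm\pi_\ell/2$ have densities at most $2\rho$.

Another split $u$, with $r=w_u^\top w_v\ne\pm1$, restricts to a split on $h_v$ with threshold $(b_u-rb_v)/\sqrt{1-r^2}$. These thresholds are independent and have densities at most $\rho$. If $r=\pm1$, the outcome of $u$ is constant on $h_v$. We then condition on $b_u$ as well, and delete $u$ and its unreachable branch. If this empties the common cell, then $J_v=0$, and the procedure of Lemma 6 finds $Q_0=\emptyset$ and succeeds by averaging.

Lemma 6, with $Z^3$ in place of $Z$, therefore applies to every $J_v$. Its events hold for all $v$ at once, except with probability $O(Z^{-2})$.

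Apply Lemma 5 to the ensemble with $\theta=Z^{-3}$ and a small $\zeta$. For each $v\in U$, run Lemma 6 on the probe of width $\sqrt\zeta$ at $\hat h_v$. For small enough $\zeta$, Lemma 4 and robustness show that all runs succeed with probability $1-O(1/Z)$. They return functions $\hat J_v$ with

$$\|\hat J_v\circ\iota-J_v\|_{L^1(\gamma_v)}\le Z^{-3}.$$

For $v\notin U$, put $\hat h_v=h_v$ and $\hat J_v=0$. These splits appear only in the analysis. By (8) and Lemma 5, they satisfy $\int|J_v|\,d\sigma_v\le\theta$.

Let $\tilde f$ be the ensemble obtained by replacing every $h_v$ with $\hat h_v$, and let $\tilde J_v$ be its half-jumps. We have $\|\tilde f-f\|_1\lesssim\sqrt\zeta$. By Lemma 4(a), $\tilde J_v\circ\iota=J_v$ outside a set of $\gamma_v$-measure $\lesssim(1+|b_v|)\sqrt\zeta$. Since $(1+|b|)e^{-b^2/2}$ is bounded, a small enough $\zeta$ gives

$$\|\tilde f-f\|_1+\sum_ve^{-\hat b_v^2/2}\,\|\hat J_v-\tilde J_v\|_{L^1(\gamma_{\hat h_v})}=O(Z^{-2}).\tag{14}$$

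For independent $x,x'\sim\gamma$, consider the arc $x_t=x'\cos t+x\sin t$ with $0\le t\le\pi/2$. For a function $q$ on a hyperplane $h=(w,b)$, define

$$I_hq(x,x')=2\sum_{t:\,x_t\in h}\operatorname{sign}(w^\top\dot x_t)\,q(x_t).$$

The process $w^\top x_t$ is a sinusoid with uniform phase, whose amplitude exceeds $|b|$ with probability $e^{-b^2/2}$. The expected number of crossings in a quarter period is thus $\frac12e^{-b^2/2}$. The crossing times depend only on $(w^\top x,w^\top x')$, and given this pair, each crossing point has law $\gamma_h$. Hence

$$\mathbb E|I_hq(x,x')|\le e^{-b^2/2}\,\|q\|_{L^1(\gamma_h)}.\tag{15}$$

Almost surely, all crossings are transversal and no two of the distinct hyperplanes $\hat h_v$ are crossed at the same time. Adding the jumps along the arc gives

$$\tilde f(x)-\tilde f(x')=\sum_vI_{\hat h_v}\tilde J_v(x,x').\tag{16}$$

Let $n=\lceil Z^4\rceil$, let $\hat\mu$ be the average of $n$ fresh labels, and draw $x_1',\dots,x_n'\sim\gamma$. Output the function

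$$\hat f(x)=\hat\mu+\frac1n\sum_{j=1}^n\sum_{v\in U}I_{\hat h_v}\hat J_v(x,x_j'),$$

clipped to $[-1,1]$. It can be evaluated in polynomial time. The learner need not know the true orientations, because reversing $\hat h_v$ negates both the jump being learned and the crossing sign.

Both $\hat\mu$ and $\frac1n\sum_j\tilde f(x_j')$ differ from $\mathbb Ef$ by $O(Z^{-2})$ in expectation. Combining this with (14)–(16) gives $\mathbb E\|\hat f-f\|_1=O(Z^{-2})$. By Markov's inequality, $\|\hat f-f\|_1\le1/(2Z)$ except with probability $O(1/Z)$. Both functions take values in $[-1,1]$, so $\|\hat f-f\|_2^2\le1/Z$.

The algorithm calls Lemma 5 once on the ensemble and Lemma 6 at most $K$ times. Each probed example costs polynomially many original examples in expectation. Stopping the algorithm at $Z$ times the resulting bound on its expected cost adds at most $1/Z$ to the failure probability. The total time is $\mathsf T(d,Z)$. ∎
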